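# Dynamic Assortment Selection and Pricing with a Budget of Censored Offers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the censored multinomial logit (C-MNL) model of Kim and Oh (2025), a buyer ignores every product priced above its valuation, and the seller does not see which products were ignored. Their algorithms are designed never to make such a censored offer. We ask how many censored offers a seller needs in order to learn. For any fixed feature dimension $d\ge2$ and any $\gamma\in[1/2,2/3)$, we show that the number needed for regret $T^{\gamma}$ is, to leading order, between $(d-2)\phi(\gamma)\log_2T$ and $d\,\phi(\gamma)\log_2T$, where
$$\phi(\gamma)=\Big(\sqrt{\gamma/2}+\sqrt{1-3\gamma/2}\Big)^2 .$$
Without censoring, the optimal regret exponent is $2/3$. It stays at $2/3$ until the budget reaches about $\frac d3\log_2T$, and then falls along an arc of an ellipse, reaching $1/2$ at about $d\log_2T$. In particular, no policy can both avoid censoring and attain $\tilde O(\sqrt T)$ regret.

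## 1 Introduction

A seller who learns prices by experiment will sometimes ask for more than a buyer would pay. Such offers can drive customers away, so the seller may want to limit their number as well as the revenue they lose.

Kim and Oh (2025) introduced a model in which this concern takes a precise form. A valuation acts twice in their C-MNL model: as a hard threshold on the price, and as a term in the logit utility of an affordable product. The second role makes it possible to learn the threshold without crossing it. Their lower confidence bound (LCB) pricing is built on this possibility, and their analysis asserts $\tilde O(\sqrt T)$ regret with, with high probability, no censored offer.

We study the trade-off between regret and the number of censored offers. Prices just below the valuation $v$ reveal only $v-\alpha p$, where the price sensitivity $\alpha$ is also unknown. Separating $v$ from $\alpha$ therefore requires either costly discounts or censored offers. A censored offer is weak evidence, because a buyer may also decline an affordable product. The seller must spend censored offers both to locate a threshold and to confirm that a run of refusals was not bad luck, and changing features can force the confirmation to be repeated.

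**Summary of Our Contributions.**

- We give an algorithm with regret $\tilde O(T^\gamma)$ that makes at most $(d\phi(\gamma)+o(1))\log_2T$ censored offers with probability $1-o(1)$, for every feature sequence (Theorem 1).
- We prove that every policy with this regret needs a budget of at least $((d-2)\phi(\gamma)+\gamma/4)\log_2T$ (Theorem 2). This determines the cost per dimension along the whole curve, including the constant.
- We show that the two guarantees asserted for LCB pricing are incompatible, and we identify the step of their proof that fails.

## 2 Related Work

**Assortment selection and pricing.** The closest work is Kim and Oh (2025), whose model and boundedness assumption we keep. For the uncensored contextual MNL model, $\tilde O(\sqrt T)$ regret is known for assortment selection (Lee and Oh, 2024) and for joint selection and pricing (Erginbas et al., 2025; Zhang et al., 2026). The confounding of $v$ with $\alpha$ is an instance of the uninformative prices of Broder and Rusmevichientong (2012).

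**Searching for a valuation.** Ascending price search goes back to Kleinberg and Leighton (2003), and Cesa-Bianchi et al. (2019) handle random refusals by repeating each price. Cohen et al. (2020) use ellipsoids for contextual pricing. Liu et al. (2021) obtain $O(d\log\log T+d\log d)$ pricing regret without noise, and also study search with noisy answers. Our search combines ascending prices, repetition and ellipsoids. Its analysis keeps a moment of a rescaled error bounded, an idea from quantized control (Nair and Evans, 2004; Sahai and Mitter, 2006). Its random starting time is in the spirit of selective prediction (Qiao and Valiant, 2019).

**Safe exploration.** Safe linear bandits forbid constraint violations (Amani et al., 2019) or control their total size (Gangrade et al., 2024). In C-MNL, a violation is a different kind of measurement from a safe action, so logarithmically many violations can change the regret exponent. We know of no earlier result on this trade-off.

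## 3 Problem Statement

There are $N$ products and unknown parameters $\theta_v,\theta_\alpha\in\mathbb R^d$. At time $t\in[T]$, the seller observes features $x_{i,t},w_{i,t}\in\mathbb R^d$. They determine the valuation $v_{i,t}=x_{i,t}^\top\theta_v$ and the sensitivity $\alpha_{i,t}=w_{i,t}^\top\theta_\alpha$. The seller offers $S_t\subseteq[N]$, with $|S_t|\le K$, at prices $p_{i,t}\ge0$. The buyer chooses $i\in S_t$ with probability
$$\mathbb P_t(i\mid S_t,p_t)=\frac{e^{v_{i,t}-\alpha_{i,t}p_{i,t}}\mathbb 1(p_{i,t}\le v_{i,t})}{1+\sum_{j\in S_t}e^{v_{j,t}-\alpha_{j,t}p_{j,t}}\mathbb 1(p_{j,t}\le v_{j,t})},$$
and otherwise buys nothing. The seller sees only the purchase indicators $y_{i,t}$.

**Assumption 1.** The vectors $\theta_v,\theta_\alpha,x_{i,t},w_{i,t}$ have Euclidean norm at most $1$, and $v_{i,t},\alpha_{i,t}\ge0$.

An *instance* consists of parameters and a feature sequence satisfying Assumption 1. The sequence is fixed in advance and revealed one round at a time. With $R_t(S,p)=\sum_{i\in S}p_i\mathbb P_t(i\mid S,p)$, the regret and the number of censored offers of a policy $\pi$ are
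$$R^\pi(T)=\sum_{t\in[T]}\mathbb E\Big[\max_{|S|\le K,\,p}R_t(S,p)-R_t(S_t,p_t)\Big],\qquad C^\pi(T)=\sum_{t\in[T]}\sum_{i\in S_t}\mathbb 1(p_{i,t}>v_{i,t}).$$

**Definition 1 (Censoring budget).** A number $b\ge0$ is *sufficient for exponent $\gamma$* if there are possibly randomized policies, one for each horizon $T$, such that
$$\sup R^\pi(T)\le T^{\gamma+o(1)}\qquad\text{and}\qquad\sup\mathbb P\big(C^\pi(T)>b\log_2T\big)\to0,$$
where the suprema are over instances. Let $b_d(\gamma)$ be the infimum of the sufficient $b$.

Throughout, $d,N,K,\gamma$ are fixed and $T\to\infty$. Asymptotic notation is uniform over instances but may depend on these constants. Our bounds on $b_d(\gamma)$ hold for all $N\ge K\ge1$.

We write $\ell=\log_2T$, $\theta^*=[\theta_v;\theta_\alpha]$ and $z_{i,t}(p)=[x_{i,t};-pw_{i,t}]$. Let $\Theta\subset\mathbb R^{2d}$ be the product of two unit balls. Let $P_{t,\theta}(i\mid S,p)$ and $\tilde R_{t,\theta}(S,p)$ be the choice probability and expected revenue in the *uncensored* MNL model with utilities $z_{i,t}(p_i)^\top\theta$.

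## 4 Algorithm and Regret Analyses

### 4.1 UCB-based Assortment-selection with Sweep Pricing: `UCBA-SP`

The algorithm keeps two estimates of each valuation. A regression estimate has accuracy $\epsilon$ and almost never fails. A search estimate has the finer accuracy $\tau$, but we control only the $q$-th moment of its error. Tolerating a heavy tail saves censored offers, and the regression estimate limits the resulting loss. For $\gamma\in[1/2,2/3)$, set
$$E=\tfrac\gamma2,\quad L=1-\tfrac{3\gamma}2,\quad q=\sqrt{L/E}\in(0,1],\quad\epsilon=T^{-E},\quad\tau=T^{-E-\sqrt{EL}} .$$
These values satisfy
$$\epsilon^{-2}=T\epsilon^{1-q}\tau^q=T^\gamma,\qquad(1+q)\log_2(1/\tau)=\phi(\gamma)\,\ell.\tag{1}$$
We also use the lower-order parameters
$$\eta=2^{-\sqrt\ell},\quad\lambda=\eta\,\ell^{1/q},\quad G=2^{\ell^{1/4}},\quad W=\lceil\eta^{-2d-2}\rceil,\quad J=\lceil2\ell/\eta\rceil,\quad\beta=\ell^3 .$$

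The algorithm proceeds in *runs*. A restart discards all data and begins a new run. Each round is a search, calibration or selling round.

**Regression.** With sums over the earlier calibration and selling rounds of the run, and $z_{i,s}=z_{i,s}(p_{i,s})$, let
$$V_t=2I+\sum_s\sum_{i\in S_s}z_{i,s}z_{i,s}^\top,\qquad g_t(\theta)=\sum_s\sum_{i\in S_s}\big(P_{s,\theta}(i\mid S_s,p_s)-y_{i,s}\big)z_{i,s}.$$
Following Filippi et al. (2010), let $\hat\theta_t=[\hat\theta_{v,t};\hat\theta_{\alpha,t}]$ minimize $\|g_t(\theta)\|_{V_t^{-1}}$ over $\Theta$.

**Search.** The search state is a center $c\in\mathbb R^d$ and an invertible matrix $A$. A search round concerns one product, with feature $x$ and *direction* $e_t=A^\top x/\|A^\top x\|$. To *probe level $s$* is to offer this product alone at price $(x^\top c+s\|A^\top x\|)^+$.

An *epoch* is a part of a run between updates of $(c,A)$. At its start, draw $U$ uniformly from $[W]$ and, independently, $\omega$ uniformly from $[0,1]$. The direction of the epoch's $U$-th search round is the *anchor* $e$. Later search rounds with $\|e_t-e\|\le\eta^2$ are used for probes. In all other search rounds, nothing is offered.

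The probes form a *sweep* with levels and repetition counts
$$s_j=\sinh((j+\omega)\eta),\qquad r_j=\Big\lceil\log_2(2J+1)+q\log_2\frac{1+|s_j|}\eta\Big\rceil,\qquad |j|\le J.$$
The sweep starts at $j=-J$ and moves up one level after each sale. It stops after $r_j$ refusals at level $j$, or on reaching $j=J$. With $\hat s$ the level at which it stops, the epoch ends with the update
$$c\leftarrow c+\hat sAe,\qquad A\leftarrow A\big(I-(1-\lambda)ee^\top\big).\tag{2}$$
An epoch *times out* if its sweep has not stopped after $W$ search rounds.

**Audit.** Fix a $T^{-4}$-net $\mathcal N$ of the unit ball of $\mathbb R^d$, of size $T^{O(d)}$. A point $\theta\in\mathcal N$ *flags* an offer in a selling round if $p_{i,t}>(x_{i,t}^\top\theta)^+$. The audit *fails* when some $\theta\in\mathcal N$ has flagged offers in $\lceil\ell^2\rceil$ selling rounds of the run and none of its flagged offers was bought.

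> **Algorithm 1 (`UCBA-SP`).** Start each run with $c=0$ and $A=I$. At time $t$, apply the first case that holds.
>
> 1. *Search.* If $\|A^\top x_{i,t}\|>\tau/G$ for some $i$, play a search round with the first such product. Restart if the epoch times out.
> 2. *Calibration.* If $\beta\|z_{i,t}(0)\|_{V_t^{-1}}>\epsilon$ for some $i$, offer that product alone at price $0$.
> 3. *Selling.* Draw $\xi_t$ uniformly from $[0,1/T]$ and set, for all $i$,
> $$p_{i,t}=\Big(\min\big\{1,\ \max\{x_{i,t}^\top\hat\theta_{v,t}-\epsilon,\ x_{i,t}^\top c-\tau\}\big\}-\xi_t\Big)^+.$$
> Offer a set $S_t$ maximizing $\tilde R_{t,\hat\theta_t}(S,p_t)+\beta\max_{i\in S}\|z_{i,t}\|_{V_t^{-1}}$ over $1\le|S|\le K$. Restart if the audit fails.

### 4.2 Regret Analysis of Algorithm 1 (`UCBA-SP`)

**Theorem 1.** *Under Assumption 1, for $\gamma\in[1/2,2/3)$, Algorithm 1 satisfies $R^\pi(T)=\tilde O(T^\gamma)$ and, with probability $1-o(1)$,*
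$$C^\pi(T)\le\big(d\,\phi(\gamma)+o(1)\big)\log_2T .$$
*A variant without search has regret $\tilde O(T^{2/3})$ and, with probability at least $1-T^{-2}$, makes no censored offer.*

*Proof.* We outline the argument here and give it in full in Appendix A.2. A sweep shrinks the ellipsoid by a factor of about $\eta$ in one direction and makes about $(1+q)\log_2(1/\eta)$ censored offers. Of these, $\log_2(1/\eta)$ pay for locating the level. The rest make a false stop rare enough that the $q$-th moment of $\|A^{-1}(\theta_v-c)\|$ stays bounded. A determinant argument allows about $d\log(1/\tau)/\log(1/\eta)$ sweeps. Up to logarithms, calibration costs $\epsilon^{-2}$, underpricing costs $T\epsilon^{1-q}\tau^q$, and assortment selection costs $\sqrt T$. The bounds then follow from (1). ∎

### 4.3 Lower Bound for Arbitrary Policies

**Theorem 2.** *Under Assumption 1, for $d\ge2$ and $\gamma\in[1/2,2/3)$,*
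$$b_d(\gamma)\ge(d-2)\,\phi(\gamma)+\gamma/4 .$$

*Proof.* The full argument is in Appendix A.3. We divide the horizon into phases, each of which begins with a valuation uncertain at scale about $T^{-E}$. A policy with regret $T^\gamma$ cannot resolve this scale by discounting. If it posts a price within $T^{-E-u}$ of the valuation, a change of measure shows that it makes at least about $(u+L)\ell$ censored offers in that phase.

We then choose features that mix a new coordinate with the least accurately learned old one. Small values of $u$ lead to many phases, and large values pay for excess accuracy. The cost per dimension is essentially $\min_{u>0}(E+u)(1+L/u)=\phi(\gamma)$. ∎

Together the theorems give
$$(d-2)\phi(\gamma)+\gamma/4\ \le\ b_d(\gamma)\ \le\ d\,\phi(\gamma).$$
The function $\phi$ decreases from $\phi(1/2)=1$ to $\phi(2/3)=1/3$, whereas $b_d(2/3)=0$. Thus a budget of $\frac{d-2}3\log_2T$ gives the same regret exponent as a budget of zero. Inverting $\phi$, a budget of $\sigma d\log_2T$ gives an optimal exponent that tends, as $d\to\infty$, to
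$$\frac23\quad\text{for }\sigma\le\frac13,\qquad\qquad\frac{2-\sigma+\sqrt{\sigma(4-3\sigma)}}4\quad\text{for }\frac13\le\sigma<1 .$$
For $\sigma>1$, regret $\tilde O(\sqrt T)$ is attainable.

**Comparison with LCB pricing.** The proofs of Kim and Oh (2025) assert both $\tilde O(\sqrt T)$ regret and, with probability at least $1-2/T$, that $p_{i,t}\le v_{i,t}$ for all $i$ and $t$. By Theorem 2, these cannot both hold.

The first lemma of their Appendix A.2 uses $\|[x;0]\|_{H^{-1}}\le\|x\|_{H_v^{-1}}$, where $H_v$ is the upper-left block of the Gram matrix $H$. The Schur complement formula gives the reverse inequality, and the difference can be large. For $H=I+nzz^\top$ with $z=(1,-p)$, we have $\|(1,0)\|^2_{H^{-1}}\to p^2/(1+p^2)$ as $n\to\infty$, while $H_v^{-1}=1/(n+1)\to0$.

## 5 Conclusion

We determined how many censored offers each regret exponent in $[1/2,2/3]$ requires in the C-MNL model, up to replacing $d$ by $d-2$. The results are asymptotic in $T$ for fixed dimension. Our bound on the number of search rounds is $T^{o(1)}$ but exponential in $d$. The exact constant for each $d$ remains open, as does the constant when features can react to the seller's prices.

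## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
- J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.
- N. Cesa-Bianchi, T. Cesari, V. Perchet. Dynamic pricing with finitely many unknown valuations. ALT, 2019.
- M. Cohen, I. Lobel, R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.
- Y. Erginbas, T. Courtade, K. Ramchandran. Online assortment and price optimization under contextual choice models. AISTATS, 2025.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: the generalized linear case. NeurIPS, 2010.
- A. Gangrade, T. Chen, V. Saligrama. Safe linear bandits over unknown polytopes. COLT, 2024.
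- J. Kim, M. Oh. Dynamic assortment selection and pricing with censored preference feedback. ICLR, 2025.
- R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS, 2003.
- J. Lee, M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. NeurIPS, 2024.
- A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. SODA, 2021.
- G. Nair, R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.
- M. Qiao, G. Valiant. A theory of selective prediction. COLT, 2019.
- A. Sahai, S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Trans. Inf. Theory*, 2006.
- Y. Zhang, Y. Han, H. Shan, J. Blanchet, Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.

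## A Appendix

### A.1 Notation for the Proofs

| Symbol | Meaning |
|---|---|
| $\zeta,\ Z$ | normalized search error $A^{-1}(\theta_v-c)$, and $1+\Vert\zeta\Vert$ |
| $Z_k$ | value of $Z$ in epoch $k$ of a run |
| $\Phi_k$ | $\min\{Z_k,T\}^q$, or $0$ if the run has no epoch $k$ |
| $C_j$ | number of censored offers of product 1 in phase $j$ |
| $\rho_j$ | least distance between product 1's valuation and its posted prices in phase $j$ ($\infty$ if it is never offered) |

We assume throughout that $T$ is sufficiently large. An uncensored offer has utility $v-\alpha p\in[0,1]$. It is therefore bought with probability at least $1/2$ when offered alone, and at least $1/(1+3K)$ in any assortment.

### A.2 Proof of Theorem 1

We analyze one run, conditionally on the history at its start.

**Lemma 1.** *A run has at most $m$ epochs, for a deterministic $m=(d+o(1))\log_2(1/\tau)/\sqrt\ell$.*

*Proof.* Let $Q=(AA^\top)^{-1}$, and let $x$ be the feature that defined the anchor. Update (2) multiplies $\det Q$ by $\lambda^{-2}$ and adds $(\lambda^{-2}-1)xx^\top/\|A^\top x\|^2$ to $Q$. Since $\|A^\top x\|>\tau/G$, after $k$ updates
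$$\lambda^{-2k}\le\big(1+kG^2/(\lambda\tau)^2\big)^d.$$
Here $\log_2(1/\lambda)=(1-o(1))\sqrt\ell$. Using $k\le T$ on the right gives $k=O(\sqrt\ell)$. Substituting this bound on the right gives the claim. ∎

**Lemma 2.** *Conditionally on the history at the start of an epoch, the following hold.*

*(a) If $Z\le T$, then $\mathbb E\big[|\hat s-e^\top\zeta|^q\,\mathbb 1(\text{the sweep stops})\big]\le5(\eta Z)^q$.*

*(b) If $Z\le G$, then with probability at least $1-2\eta G$ the sweep makes at most $(1+q)\sqrt\ell+O(\ell^{1/4})$ censored offers.*

*(c) The epoch times out with probability $O(\eta\ell^2)$.*

*Proof.* While $A$ is unchanged, the search rounds and their directions form a deterministic sequence. Hence $e$ is determined by $U$ and is independent of $\omega$. Put $s^*=e^\top\zeta$, so that $|s^*|\le Z$.

The valuation of a probed product is $x^\top c+\|A^\top x\|\,e_t^\top\zeta\ge0$. A probe of level $s$ is therefore censored exactly when $s>e_t^\top\zeta$, and $|e_t^\top\zeta-s^*|\le\eta^2Z$. Call a level *low* if it is below $s^*-\eta^2Z$, and *high* if it is above $s^*+\eta^2Z$. Probes of low levels are never censored, and probes of high levels always are.

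(a) For $Z\le T$, the first level is low and the last is high. The sweep cannot pass the first high level $s_{j^*}$. With $y=s^*+\eta^2Z$, we have $|y|\le2Z$ and
$$s_{j^*}\le\sinh(\operatorname{arsinh}y+\eta)\le y+\eta\exp(\eta)\sqrt{1+y^2}\le s^*+4\eta Z.$$
So a stop at a level that is not low has error at most $4\eta Z$. A stop at a low level $s_j$ has probability at most $2^{-r_j}$ and error at most $(1+|s_j|)Z$. By the choice of $r_j$, the low levels together contribute at most $(\eta Z)^q$ to the expectation.

(b) Since $\operatorname{arsinh}$ is 1-Lipschitz and $\omega$ is uniform, the probability that some level is neither low nor high is at most $2\eta Z$. If there is no such level, only probes of $s_{j^*}$ are censored. Their number is at most $r_{j^*}\le(1+q)\sqrt\ell+O(\log\ell+\log G)$.

(c) A timeout requires at least $W$ remaining search rounds, so consider the first $W$ of them. A sweep needs at most $m_0=O(\ell^2/\eta)$ probes. Partition the sphere into $O(\eta^{-2d})$ cells of diameter at most $\eta^2$. There is no timeout unless the $U$-th round is among the last $m_0$ of these rounds whose directions lie in its cell. This has probability $O(\eta^{-2d}m_0/W)=O(\eta\ell^2)$. ∎

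**Lemma 3.** *We have $\mathbb E\Phi_k\le3$ for all $k$, and $\mathbb P(\max_kZ_k>G)\le3G^{-q}$.*

*Proof.* Update (2) changes $\zeta$ to $\zeta-s^*e+\lambda^{-1}(s^*-\hat s)e$. Hence $Z_{k+1}\le Z_k+|s^*-\hat s|/\lambda$. If $Z_k\le T$, subadditivity of $y\mapsto y^q$ and Lemma 2(a) give
$$\mathbb E[\Phi_{k+1}\mid\text{history at the start of epoch }k]\le\big(1+5(\eta/\lambda)^q\big)\Phi_k=(1+5/\ell)\Phi_k.$$
If $Z_k>T$, this holds because $\Phi_k$ already has its largest possible value. Now $\Phi_1\le2$ and $(1+5/\ell)^m\to1$. The claims follow by iteration and by the maximal inequality for nonnegative supermartingales. ∎

**Lemma 4.** *(a) With probability $1-O(T^{-2})$, at most $\lceil\ell^2\rceil$ selling rounds of the run contain a censored offer.*

*(b) The probability that the audit fails while no selling round has contained a censored offer is $o(1)$.*

*Proof.* (a) Let $\theta^\circ\in\mathcal N$ be nearest to $\theta_v$. Being flagged by $\theta^\circ$ and being censored differ only if $p_{i,t}$ lies in a fixed interval of positive prices of length at most $T^{-4}$. Because of $\xi_t$, this has probability at most $T^{-3}$ for each $(i,t)$. If it never happens, $\theta^\circ$ flags exactly the censored offers. None of these is bought, so the run ends by the $\lceil\ell^2\rceil$-th selling round containing one.

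(b) Fix $\theta\in\mathcal N$. In a round with no censoring in which $\theta$ flags an offer, a flagged offer is bought with probability at least $1/(1+3K)$. The probability in question is thus at most $|\mathcal N|(1-1/(1+3K))^{\ell^2}=o(1)$. ∎

**Lemma 5.** *With probability $1-O(T^{-2})$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta$ throughout the run.*

*Proof.* Write $g_t(\theta^*)=\sum_sX_s+\sum_sB_s$, where
$$X_s=\sum_{i\in S_s}(\mathbb P_s(i)-y_{i,s})z_{i,s},\qquad B_s=\sum_{i\in S_s}(P_{s,\theta^*}(i)-\mathbb P_s(i))z_{i,s}.$$
For any vector $a$, the variable $a^\top X_s$ is conditionally centered and has range at most $2\max_i|a^\top z_{i,s}|$. Hoeffding's lemma and Lemma 8(b) give $\|\sum_sX_s\|_{V_t^{-1}}=O(\sqrt\ell)$ for all $t$, with probability at least $1-T^{-2}$. Next, $B_s=0$ in rounds without censoring, and $\|B_s\|_{V_t^{-1}}\le2$ always. By Lemma 4(a), $\|g_t(\theta^*)\|_{V_t^{-1}}=O(\ell^2)$ with the required probability.

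The Jacobian of the round-$s$ term of $g_t$ is the covariance of the chosen feature under $P_{s,\theta}$, where the outside option $0$ has feature zero. This covariance dominates $\sum_iP_{s,\theta}(0)P_{s,\theta}(i)z_{i,s}z_{i,s}^\top$. On $\Theta$ all utilities lie in $[-2,2]$, so these coefficients are at least a constant $\kappa=\kappa(K)>0$. For $h=\hat\theta_t-\theta^*$, integration along the segment gives
$$\kappa\big(\|h\|_{V_t}^2-2\|h\|^2\big)\le h^\top\big(g_t(\hat\theta_t)-g_t(\theta^*)\big)\le2\|h\|_{V_t}\|g_t(\theta^*)\|_{V_t^{-1}}.$$
Since $\|h\|^2\le8$, we obtain $\|h\|_{V_t}=O(\ell^2)\le\beta$. ∎

**Regret of one run.** The failure events in Lemmas 4(a) and 5 contribute $o(1)$, so we exclude them. There are at most $mW=T^{o(1)}$ search rounds. By Lemma 8(a), there are $O(\beta^2\ell/\epsilon^2)$ calibration rounds. At most $\lceil\ell^2\rceil$ selling rounds contain censoring. Each of these rounds costs at most $1$.

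In a selling round, the first two tests of the algorithm have not triggered, so
$$|x_{i,t}^\top\hat\theta_{v,t}-v_{i,t}|\le\epsilon,\qquad|x_{i,t}^\top c-v_{i,t}|\le\tau\|\zeta\|/G\qquad\text{for all }i.\tag{3}$$
Since $\tau T\ge\epsilon$, in epoch $k$ this implies
$$v_{i,t}-p_{i,t}\le\min\{2\epsilon,\tau Z_k\}+1/T\le2\epsilon^{1-q}\tau^q\Phi_k+1/T.\tag{4}$$

Abbreviate $P_i=P_{t,\theta^*}(i\mid S,p)$. For prices in $[0,1]$,
$$\frac{\partial\tilde R_{t,\theta^*}}{\partial p_i}=P_i\big(1-\alpha_{i,t}(p_i-\tilde R_{t,\theta^*})\big)\in[0,2P_i].$$
Removing censored products from an assortment does not change its revenue. Hence the optimal revenue is at most
$$\max_S\tilde R_{t,\theta^*}(S,p_t)+2\max_i(v_{i,t}-p_{i,t})^+.$$

The derivatives of the uncensored revenue with respect to the utilities have absolute values summing to at most $1$. Therefore
$$|\tilde R_{t,\hat\theta_t}(S,p_t)-\tilde R_{t,\theta^*}(S,p_t)|\le\beta\max_{i\in S}\|z_{i,t}\|_{V_t^{-1}}.$$
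By the choice of $S_t$, a selling round without censoring has regret at most
$$2\max_i(v_{i,t}-p_{i,t})^++2\beta\max_{i\in S_t}\|z_{i,t}\|_{V_t^{-1}}.$$
By (4), Lemma 3 and Lemma 8(a), the expected total over these rounds is $O(mT\epsilon^{1-q}\tau^q+\beta\sqrt{T\ell})$. By (1), a run has expected regret $\tilde O(T^\gamma)$.

**Restarts and censored offers.** If $Z_k\le G$ for all $k$, then (3) shows that no selling offer is censored. By Lemmas 2(c), 3, 4(b) and 5, with probability $1-o(1)$ a run makes no censored selling offer and does not restart. The expected number of runs is thus $1+o(1)$, which proves the regret bound.

Since $m\eta G\to0$, Lemmas 1 and 2(b) and equation (1) also give, with probability $1-o(1)$,
$$C^\pi(T)\le m\big((1+q)\sqrt\ell+O(\ell^{1/4})\big)=(d\phi(\gamma)+o(1))\,\ell.$$

**The variant without search.** Take $\epsilon=T^{-1/3}$, and delete the search, the audit and the term $x_{i,t}^\top c-\tau$. On the martingale event in Lemma 5, induction on $t$ shows that all $B_s$ vanish, the confidence bound holds, and no offer is censored. The calculation above gives regret $\tilde O(\epsilon^{-2}+T\epsilon+\sqrt T)=\tilde O(T^{2/3})$. ∎

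### A.3 Proof of Theorem 2

Let $b$ be sufficient for $\gamma$. Fix the corresponding policies, and let $R=T^{\gamma+o(1)}$ bound their regret. In this section we perturb the exponents slightly. Fix
$$E\in(\gamma/2,\,1-\gamma),\qquad L=1-\gamma-E,\qquad\mu\in(0,L/2).$$
Then $0<L<E$ and $E>1/4$. Put $D=d-1$, $\epsilon=T^{-E}$, $\nu=1/\ell$ and $n=D(1+\lceil E/\mu\rceil)$. Note that $n$ does not depend on $T$.

**Instances.** Take a list of at most $n$ vectors $a_j\in\mathbb R^D$ with $\|a_j\|\le2^n$, a point $\vartheta\in[-1,2]^D$ and an offset $\omega\in[0,1]$. Let $h_j$ be $a_j^\top\vartheta$ rounded down to the lattice $\epsilon(\mathbb Z+\omega)$. Set $\theta_v=\theta_\alpha=(1/2,\nu\vartheta)$. Phase $j$ lasts $\lfloor T/n\rfloor$ rounds, during which product 1 has features
$$x=(2\nu-2\nu^3h_j,\ \nu^2a_j),\qquad w=(-2\nu^2h_j,\ \nu a_j).$$
All other features, including those after the last phase, are zero. In phase $j$, product 1 has
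$$v_j=\nu+\nu^3(a_j^\top\vartheta-h_j)\in[\nu,\nu+\epsilon],\qquad\alpha_j=\frac{v_j-\nu}\nu,\qquad v_j-\alpha_jp=\nu+(v_j-\nu)\Big(1-\frac p\nu\Big).\tag{5}$$
Assumption 1 holds for large $T$.

For a round $t$ in phase $j$, let $\mathrm{gap}_t=v_j-p_{1,t}$ if product 1 is offered and uncensored, and $\mathrm{gap}_t=v_j$ otherwise. The other products earn nothing and can only lower the sales of product 1. The revenue of product 1 offered alone has derivative at least $1/4$ in the price on $[0,v_j]$. Hence, on every such instance,
$$\mathbb E\sum_t\mathrm{gap}_t\le4R.\tag{6}$$
If $\rho_j>\epsilon$, every gap in phase $j$ is at least $\epsilon$. Markov's inequality gives
$$\mathbb P(\rho_j>\epsilon)=O\big(R/(T\epsilon)\big)=o(1).\tag{7}$$

The next lemma bounds the cost of one phase.

**Lemma 6.** *Fix $a_1,\dots,a_j$ and a vector $\Delta$ with $\|\Delta\|\le2^n$, $a_j^\top\Delta=\epsilon$, and $|a_i^\top\Delta|\le2^n\epsilon$ for $i<j$. Draw $(\vartheta,\omega)$ uniformly from $[0,1]^D\times[0,1]$. Then the event*
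$$F=\Big\{\rho_i>\nu^4|a_i^\top\Delta|\ \text{ for all } i<j,\quad C_j\le b\ell,\quad2^{C_j}\rho_j\le\epsilon T^{L-\mu}\Big\}$$
*has probability $o(1)$.*

*Proof.* Draw $\vartheta'$ uniformly from $[0,1]^D$ and $s$ uniformly from $[1/2,1]$, independently of each other and of $\omega$. Set $\vartheta=\vartheta'-s\nu\Delta$. This changes the law of $(\vartheta,\omega)$ by $O(\nu)$ in total variation.

With probability $1-O(\nu)$ over $\omega$, the numbers $h_1,\dots,h_j$ are constant on the segment from $\vartheta'-\nu\Delta$ to $\vartheta'$. Fix such a pair $(\vartheta',\omega)$. The instances given by $\vartheta$ and $\vartheta'$ then have the same features through phase $j$, and
$$v_i'-v_i=s\nu^4a_i^\top\Delta\quad(i\le j).$$
In particular, $v_j=v_j'-s\delta$ with $\delta=\nu^4\epsilon$. Let $\mathbb P_s$ and $\mathbb P'$ be the laws of the two instances through phase $j$.

*Step 1: uncensored rounds carry little information.* Let $\Lambda$ be the sum of the log-likelihood ratios of $\mathbb P_s$ to $\mathbb P'$ over the rounds in which product 1 is offered and is affordable in both instances. We have $|v_i'-v_i|\le\nu\epsilon$. By (5), the two utilities in such a round differ by at most $d_t=\epsilon(\mathrm{gap}_t+\epsilon)$.

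The round's term in $\Lambda$ has absolute value at most $d_t$. Its conditional mean under $\mathbb P_s$ is a Kullback–Leibler divergence between logit distributions, and lies in $[0,d_t^2]$. By (6),
$$\Sigma:=\mathbb E_s\sum_td_t^2\le2\epsilon^2(4R+T\epsilon^2)=o(1),$$
because $2E>\gamma$ and $4E>1$. Splitting $\Lambda$ into conditional means and a martingale gives $\mathbb E_s|\Lambda|\le\Sigma+\sqrt\Sigma$. Thus $\mathbb P_s(\Lambda>1)=o(1)$, uniformly in $s,\vartheta',\omega$.

*Step 2: change of measure.* Condition on the policy's random seed, so that an outcome sequence $H$ determines all offers. On $F$, the same offers are censored in the two instances before phase $j$. In phase $j$, at most $C_j$ offers are censored under $\mathbb P_s$ but not under $\mathbb P'$, and the reverse does not occur.

In each such round, passing to $\mathbb P'$ multiplies the probability of the observed outcome by at least $1/(1+e^{v_j'})\ge\frac12e^{-2\nu}$. Since $\nu C_j\le b$, on $F\cap\{\Lambda\le1\}$ we have
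$$\mathbb P_s(H)\le e^{1+2b}\,2^{C_j}\,\mathbb P'(H).\tag{8}$$

*Step 3: integration over the valuation.* Fix $H$. The values of $v_j$ for which $C_j=k$ form an interval with no posted price in its interior. Those that also satisfy $\rho_j\le2^{-k}\epsilon T^{L-\mu}$ have total length at most $2^{1-k}\epsilon T^{L-\mu}$. As $v_j$ has density $2/\delta$, the average over $s$ of $2^{C_j}\mathbb 1_F$ is at most
$$4(b\ell+1)\,\epsilon T^{L-\mu}/\delta.\tag{9}$$

Let $F'$ be the event that product 1 is offered above $v_j'-\delta/2$ in at most $b\ell$ rounds of phase $j$. If $F$ holds for some $s$, then $H\in F'$. On $F'$, the gaps in the primed instance sum to at least $(\lfloor T/n\rfloor-b\ell)\delta/2$. So (6) gives $\mathbb P'(F')=O(R/(T\delta))$ after averaging over the seed.

Combine (8) and (9), sum over $H\in F'$, and average over the seed. This gives
$$\mathbb P(F,\ \Lambda\le1)=O\Big(\frac{\ell R\,\epsilon T^{L-\mu}}{T\delta^2}\Big)=T^{\gamma+E+L-1-\mu+o(1)}=T^{-\mu+o(1)}.$$
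Together with Step 1, this proves the lemma. ∎

We now construct the features. In the following deterministic lemma, $u_j$ represents the accuracy that the policy reaches in phase $j$.

**Lemma 7.** *There is a rule that, given earlier responses $u_1,\dots,u_{j-1}\ge\mu$, either stops or outputs $a_j,\Delta_j\in\mathbb R^D$ of norm at most $2^n$ with*
$$a_j^\top\Delta_j=\epsilon,\qquad|a_i^\top\Delta_j|\le2^n\epsilon T^{-u_i}\quad(i<j).\tag{10}$$
*For any responses, it stops after at most $n$ steps, and then*
$$\sum_j(u_j+L)\ge(D-1)(\sqrt E+\sqrt L)^2+E/2 .$$

*Proof.* **The rule.** Maintain dual bases $(f_r)$ and $(f_r^*)$ and levels $y_r$, for $0\le r<D$. Initially both bases are the standard one and all levels are $0$. Call $y_r-E$ the *excess* of index $r$.

There are stages $k=0,\dots,D-1$. In stage $k$, repeat the following step while $y_k<E$. Let $\sigma=T^{y_k-E}<1$. Let $r<k$ be an index of least excess, and denote that excess by $m\ge0$. Output
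$$a=f_r+\sigma f_k,\qquad\Delta=T^{-y_k}f_k^* .$$
In stage $0$, omit $f_r$ and take $m=\infty$. On receiving the response $u$:

- If $u\le m$, increase $y_k$ by $u$.
- If $u>m$, increase $y_k$ by $m$, set $y_r=E+u$, and replace $f_r$ by $a$ and $f_k^*$ by $f_k^*-\sigma f_r^*$.

**Proof of (10).** The bases remain dual, the largest norm at most doubles in each step, and $a^\top\Delta=\epsilon$. We claim that after $j$ steps,
$$|a_i^\top f_{r'}^*|\,T^{-y_{r'}}\le2^j\epsilon T^{-u_i}\qquad\text{for all }i\le j\text{ and all }r'.$$
Levels never decrease. In the second case, the new vector $T^{-y_k}f_k^*$ equals $T^{-m}T^{-y_k}f_k^*-T^{-y_r}f_r^*$ in terms of the old quantities. So the bound for each earlier $a_i$ at most doubles.

For the new vector $a$, the nonzero left-hand sides are $\epsilon T^{-m}$ and $\epsilon T^{-u}$ in the first case, and $\epsilon T^{-u}$ in the second. This proves the claim, and (10) follows once we bound the number of steps.

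**Termination.** By induction, at the start of stage $k\ge1$ every index $r<k-1$ has excess at least $\mu$. After the first step of the stage, every index $r<k$ does. Each later step raises $y_k$ by at least $\mu$, as does every step of stage $0$. Hence stage $k$ has $n_k$ steps with $1\le n_k\le1+\lceil E/\mu\rceil$.

**Cost.** Let $M_1\ge\dots\ge M_D\ge0$ be the final excesses, and set $M_0=M_1$. Each step increases the sum of the levels by exactly $u$, so
$$\sum_ju_j=DE+\sum_{k=1}^DM_k.\tag{11}$$

Let $o_k$ be the excess of index $k$ at the end of stage $k$. For $1\le k<D$, we have $M_k\ge\mu$. Each increment of $y_k$ in stage $k$ is at most the current excess of each of $k$ indices, and hence at most $M_k$. The first increment is also at most $o_{k-1}$. Thus
$$E+o_k\le\min\{o_{k-1},M_k\}+(n_k-1)M_k.$$
For every $o\ge0$,
$$\min\{o/M_k,1\}-o/M_{k-1}\le1-M_k/M_{k-1}\le\ln(M_{k-1}/M_k).$$
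It follows that
$$n_k\ge1+\frac E{M_k}+\frac{o_k}{M_k}-\frac{o_{k-1}}{M_{k-1}}-\ln\frac{M_{k-1}}{M_k}.$$
Sum over $1\le k<D$, use $n_0\ge1\ge o_0/M_0$, and combine with (11):
$$\sum_j(u_j+L)\ge E+\sum_{k=1}^{D-1}\Big(E+L+M_k+\frac{EL}{M_k}\Big)-L\sum_{k=1}^{D-1}\ln\frac{M_{k-1}}{M_k}.$$

Write $M_k=\sqrt{EL}\,e^{t_k}$ for $1\le k<D$. Since $2\cosh t\ge2+t^2$ and $E\ge L$, we have $M_k+EL/M_k\ge2\sqrt{EL}+Lt_k^2$. The last sum vanishes if $D\le2$. Otherwise it equals $t_1-t_{D-1}$, and $t_1^2+t_{D-1}^2-t_1+t_{D-1}\ge-1/2$. The total is therefore at least
$$(D-1)(\sqrt E+\sqrt L)^2+E-L/2,$$
and $E-L/2\ge E/2$. ∎

**Completing the proof.** Restrict the responses in Lemma 7 to $\mu\mathbb Z\cap[\mu,b+1]$. The possible executions form a tree whose size is bounded independently of $T$. For each $(\vartheta,\omega)$, every leaf defines an instance whose features are fixed in advance.

Draw $(\vartheta,\omega)$ uniformly as in Lemma 6. Run the policy on all these instances with the same seed and the same buyer randomness. Instances that share their first $j$ phases then have identical histories on those phases.

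By Definition 1, (7), Lemma 6 and a union bound over the tree, with probability $1-o(1)$ all of the following hold:

- $C^\pi(T)\le b\ell$ at every leaf;
- $\rho_j\le\epsilon$ for every phase in the tree;
- the event $F$, with $\Delta=\Delta_j$, fails for every phase in the tree.

Fix such an outcome and descend from the root. After phase $j$, choose $u_j$ to be the least multiple of $\mu$ with $\rho_j>\epsilon T^{-u_j}$. We check by induction that this is an allowed response.

By (10) and $2^n\nu^4\le1$, the earlier choices imply the first condition of $F$. The second condition holds because $C^\pi(T)\le b\ell$. Since $F$ fails,
$$2^{C_j}\rho_j>\epsilon T^{L-\mu}.$$
In particular $0<\rho_j\le\epsilon$, so $u_j$ exists and is at least $\mu$. Minimality gives $\rho_j\le\epsilon T^{-u_j+\mu}$, and hence
$$C_j>(u_j+L-2\mu)\,\ell.$$
This also gives $u_j\le b$, which completes the induction.

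At the leaf reached, Lemma 7 yields
$$b\ge\sum_j(u_j+L-2\mu)\ge\Big(1-\frac{2\mu}L\Big)\Big((d-2)(\sqrt E+\sqrt L)^2+\frac E2\Big).$$
Letting $\mu\downarrow0$ and then $E\downarrow\gamma/2$ gives $b\ge(d-2)\phi(\gamma)+\gamma/4$. ∎

### A.4 Necessary Lemmas

The following is the form of Lemma 11 and Theorem 1 of Abbasi-Yadkori et al. (2011) with several vectors per round.

**Lemma 8.** *Let $z_{i,t}\in\mathbb R^{2d}$, $i\in S_t$, be predictable, with $\|z_{i,t}\|^2\le2$ and $|S_t|\le K$. Let $V_t=2I+\sum_{s<t}\sum_{i\in S_s}z_{i,s}z_{i,s}^\top$ and $\Gamma=2d\ln(1+KT)$.*

*(a) We have $\sum_{t\le T}\max_{i\in S_t}\|z_{i,t}\|^2_{V_t^{-1}}\le2\Gamma$.*

*(b) Suppose adapted vectors $X_t$ satisfy*
$$\mathbb E[e^{a^\top X_t}\mid\text{past}]\le\exp\Big(\tfrac12\sum_{i\in S_t}(a^\top z_{i,t})^2\Big)\qquad\text{for all }a.$$
*Then, with probability at least $1-\delta$, we have $\|\sum_{s<t}X_s\|^2_{V_t^{-1}}\le\Gamma+2\ln(1/\delta)$ for all $t\le T$.*

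*Proof.* We have $\ln(\det V_t/\det V_1)\le\Gamma$ for $t\le T+1$. Part (a) follows from $\det V_{t+1}\ge(1+\max_i\|z_{i,t}\|^2_{V_t^{-1}})\det V_t$ and $y\le2\ln(1+y)$ on $[0,1]$.

For (b), average the supermartingale $\exp\big(a^\top\sum_{s<t}X_s-\frac12a^\top(V_t-V_1)a\big)$ over a centered Gaussian vector $a$ with covariance $V_1^{-1}$. The average equals $(\det V_1/\det V_t)^{1/2}\exp\big(\frac12\|\sum_{s<t}X_s\|_{V_t^{-1}}^2\big)$, and the maximal inequality gives the claim. ∎
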